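# When Is a Converging Overlay Network a Gradient?

Claude

*Autonomous unpublished manuscript*

*Abstract*— In a gradient topology, the hop distance to the best nodes is monotone in utility. The convergence analysis of the gossip-based Gradient overlay by Terelius et al. concerns the contents of the neighbor sets. We ask when the distance property itself holds, for the same algorithm with ties resolved against lower-utility neighbors, and show that it can be gained and lost many times. Take $n$ utility levels of $m$ nodes each and random initial neighbors, with $m\to\infty$, $n\ge m$ and $\ln n=o(m)$. With high probability, the overlay is a gradient during $(1+o(1))\sqrt{m/(8\ln(n\sqrt m))}$ separate periods. In almost all of the interruptions, some node is strictly farther from the top than a node of lower utility. For any initial graph, and any level sizes that are large compared with the logarithm of the network size, we also locate the last interruption. With equal levels it is over once the sampling probabilities sum to $\ln 2+o(1)$, whereas almost sure convergence of the neighbor sets requires a divergent sum.

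## I. INTRODUCTION

Gossip protocols can turn a random overlay network into a structured one by letting each node keep the peers it prefers among those it samples [1]. The Gradient overlay [2] uses this mechanism to arrange nodes by a local utility value, such as uptime or upload bandwidth. Its defining property is a statement about paths: a node should be at least as close to the highest-utility nodes as any node whose utility is no higher than its own.

Terelius, Shi, Dowling, Payberah, Gattami and Johansson [3] state this definition and then analyze a stronger, local condition, namely that each node has collected all the nodes of its own utility. Let $p_t$ be the probability of sampling a given node at time $t$. They prove that the condition is reached almost surely from every initial state if and only if $\sum_tp_t=\infty$. For a constant probability $p$ and levels of size $m$, their worst-case expected time for a single node is about $(\ln m)/p$. Terelius and Johansson [4] extend the convergence analysis to networks with churn. The quantity tracked in [3] can only improve with time, which suggests that the gradient also forms steadily.

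We know of no analysis of the set of times at which the distance property holds. This paper gives one, and shows that the gradient does not form steadily. With many equal levels, a node that has sampled a fraction $q$ of the network has links spanning about $1/q$ levels. When $1/q$ is not too large and is far from an integer, the nodes agree on this span and the overlay is a gradient. When $1/q$ passes an integer, they disagree and the gradient breaks. Integer effects in breadth-first layers are known to cause oscillations in Erdős–Rényi graphs, for example in edge exploration [5] and in the metric dimension [6]. Those works concern numerical parameters at a given edge density. Here a global property switches on and off along a single run of a protocol.

Our first result locates the last switch for every initial graph, provided that all levels are large compared with the logarithm of the network size. For equal levels and constant $p$, the whole network is a gradient permanently after $(\ln2+o(1))/p$ steps. We then show that, with suitable unequal levels, the failures can fill any prescribed finite family of disjoint time intervals. Our main result counts the gradient periods, with the exact leading constant, for many equal levels and a random start. It also shows that the failures are not merely broken ties between equal nodes. The longest links die out through a subcritical branching process, and the last survivors put worse nodes strictly ahead of better ones.

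## II. PROBLEM SETUP

We use the model of [3]. There are $N$ nodes, and node $i$ has utility $U(i)\in\{1,\dots,n\}$, where $n\ge3$. The *level* $\Lambda_u=\{i:U(i)=u\}$ has size $m_u\ge2$, and $\Lambda_n$ is called the *top*.

At time $t$, node $i$ has a *view* $V_i(t)$, the similar view of [3], consisting of $m_{U(i)}$ other nodes. The directed graph $\mathcal G(t)$ has a link from $i$ to each $j\in V_i(t)$. The *gap* of this link is $U(j)-U(i)$, and the *reach* $R_i(t)$ is the largest gap of a link from $i$. A *random start* means that the initial views are independent and uniform, as in the simulations of [3].

Let $D(i)$ be the length of a shortest directed path from $i$ to the top.

*Definition 2.1:* The graph is a *gradient* if $D$ is finite and
$$U(i)\ge U(j)\ \Longrightarrow\ D(i)\le D(j).$$
An *inversion* is a pair with $U(i)>U(j)$ and $D(i)>D(j)$.

This is the definition in the introduction of [3], with distance measured to the nearest top node. With a single fixed root, the other top nodes would always violate it. In a gradient, $D$ is constant on each level.

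## III. TOPOLOGY DYNAMICS

**Algorithm 1** (from [3]). At each time $t=1,2,\dots$, every node $i$ independently performs two steps.

*Step 1.* Draw at most one node, each with probability $p_t$, where the $p_t$ are deterministic and $0<Np_t<1$.

*Step 2.* Suppose that the drawn node $j$ is not in $V_i\cup\{i\}$ and that $0\le U(j)-U(i)\le\max_{l\in V_i}|U(l)-U(i)|$. Then $j$ replaces a member of $V_i$ that attains this maximum.

Ties are left unspecified in [3]. We remove a member of lower utility than $i$ when one attains the maximum, and break the remaining ties uniformly at random.

Time is measured by
$$s_t=-\sum_{t'=1}^{t}\ln(1-p_{t'}),\qquad q_t=1-e^{-s_t}.$$
Thus $q_t$ is the probability that $i$ has drawn a given node by time $t$. One step increases $s_t$ by at most $1/(N-1)$ and $q_t$ by at most $1/N$. Unless stated otherwise, $\sum_tp_t=\infty$.

*Definition 3.1:* A *gradient phase* is a maximal interval of times at which $\mathcal G(t)$ is a gradient, and $\Gamma$ is the number of such phases. The *settling time* $T$ is the first time from which $\mathcal G(t)$ remains a gradient forever.

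Node $i$ *knows* $j\ne i$ if $j\in V_i(0)$, or if $U(j)\ge U(i)$ and $i$ has drawn $j$. For $i\in\Lambda_u$ and $1\le g\le n-u$, define

- $S_i^g$, the number of known nodes $j$ with $|U(j)-u|<g$;
- $Y_i^g$, the number of known nodes in $\Lambda_{u+g}$;
- $Z_i^g$, the number of links from $i$ to $\Lambda_{u+g}$.

Note that $S_i^g$ is nondecreasing in time and that $S_i^1<m_u$ always.

*Lemma 3.1:* We have $Z_i^g=\min\{Y_i^g,(m_u-S_i^g)^+\}$. If $S_i^g\ge m_u$, then $R_i<g$.

*Proof:* Rank nodes by their gap from $i$, in the order $0,1,-1,2,-2,\dots$. A drawn node outside $V_i\cup\{i\}$ with nonnegative gap is rejected only if it ranks below every member of the view. If accepted, it replaces a worst member and ranks at least as well. By induction, no known node outside the view outranks a member. Both claims follow, since $S_i^g$ counts the known nodes that outrank gap $g$. ∎

A *Bernoulli sum* is a sum of independent, not necessarily identical, Bernoulli variables. The representation in the next lemma goes back to Vatutin and Mikhailov [7]. We include a proof for our sampling scheme.

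*Lemma 3.2:* Fix $w$ nodes, and let $X$ be the number of them drawn by $i$ up to time $t$. Then $X$ has the law of a Bernoulli sum, with $\mathbb EX=wq_t$, $\mathbb P\{X=0\}\le e^{-ws_t}$ and
$$wq_t(1-q_t)-w^2s_t/N\le\operatorname{Var}X\le wq_t(1-q_t).$$

*Proof:* The generating function $f_t$ of $w-X$ has degree $w$, with $f_0=x^w$. Writing $p=p_t$, for $x<1$ we have
$$f_t=f_{t-1}+p(1-x)f_{t-1}'=p(1-x)^{1+1/p}\big((1-x)^{-1/p}f_{t-1}\big)'.$$
If all roots of $f_{t-1}$ are real, they are nonpositive, and Rolle's theorem gives $f_t$ at least $w-1$ real roots, hence $w$. So $f_t$ factors into Bernoulli generating functions.

The indicators of drawing two given nodes have covariance $\prod(1-2p_{t'})-\prod(1-p_{t'})^2$. This is nonpositive and at least $-\sum p_{t'}^2\ge-s_t/N$. Finally, $\mathbb P\{X=0\}=\prod(1-wp_{t'})\le e^{-ws_t}$. ∎

We use three classical facts about a Bernoulli sum $X$ of variance $\sigma^2$.

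- *Bernstein:* $\mathbb P\{\pm(X-\mathbb EX)\ge y\}\le\exp(-y^2/(2\sigma^2+2y/3))$ for $y>0$.
- *Berry–Esseen:* the distribution function of $(X-\mathbb EX)/\sigma$ is uniformly within $1/\sigma$ of the standard normal distribution function $\Phi$.
- *Kolmogorov* [8, Thm. 5.2.2]: if $z\to\infty$ and $z/\sigma\to0$, then $\mathbb P\{\pm(X-\mathbb EX)>z\sigma\}\ge e^{-(1+o(1))z^2/2}$.

The Chernoff bounds for binomial variables also hold for hypergeometric variables [9]. We write *whp* for "with probability tending to one".

## IV. CONVERGENCE ANALYSIS

### A. The Settling Time

Fix any initial graph. For $i\in\Lambda_u$ with $u\le n-2$, let $a_i$ and $b_i$ count the initial neighbors of $i$ in $\Lambda_u\cup\Lambda_{u+1}$ and in $\Lambda_{u-1}$, respectively, with $b_i=0$ if $u=1$. Put
$$w_i=m_u+m_{u+1}-1-a_i,\qquad v_i=m_{u+1}+b_i-1,\qquad\theta_i=\ln(w_i/v_i).$$
Since $a_i+b_i\le m_u$, we have $\theta_i\ge0$.

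*Theorem 4.1:* Let $\underline m=\min_um_u$, and suppose that $\delta=8\sqrt{(\ln N)/\underline m}\le1$. With probability at least $1-1/N$,
$$|s_T-s^*|\le4\delta,\qquad\text{where } s^*=\max_i\theta_i.$$

*Proof:* Let $W_i(t)$ count the nodes of $(\Lambda_u\cup\Lambda_{u+1})\setminus\{i\}$ that $i$ does not know. It is a Bernoulli sum with mean $w_ie^{-s_t}$. Call $i$ *open* while $W_i>v_i$, which is equivalent to $S_i^2<m_u$. Let $\tau_i$ be the first time that $i$ is not open, and put $\tau=\max_i\tau_i$. We exclude three unlikely events.

First, when $s_t\ge\theta_i+\delta$ we have $\mathbb EW_i\le(1-\delta/2)v_i$, and when $s_t\le\theta_i-\delta$ we have $v_i\le(1-\delta/2)\mathbb EW_i$. Apply Bernstein's inequality at the first time of the former kind and at the last time, if any, of the latter. Each error probability is at most $e^{-v_i\delta^2/10}\le N^{-3}$. Except with probability $2N^{-2}$,
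$$\theta_i-\delta<s_{\tau_i}\le\theta_i+2\delta\quad\text{for all } i.\tag{1}$$

Second, let $t_0$ be the first time with $s_t\ge\delta$. Except with probability $N^2e^{-\underline m\delta}\le N^{-62}$, every node has drawn from every level by time $t_0$. From then on, Lemma 3.1 gives every non-top node a link of gap 1, and every open node a link of gap 2.

Third, if $\theta_i>\delta$, then for every $t$,
$$\mathbb P\{\tau_i=t\}\le\frac{v_i+1}{N}\le\frac{v_i+1}{w_i}\le1-\frac\delta3.$$
The $\tau_i$ are independent. Except with probability $N(1-\delta/3)^{\underline m-1}\le N^{-9}$, there is therefore no level in which all $\theta_i$ exceed $\delta$ and all $\tau_i$ coincide.

Outside these events, every non-top node has reach exactly 1 from time $\max(\tau,t_0)$ on. Then $D=n-U$, so $s_T\le s^*+2\delta$. If $s^*\le4\delta$, we are done.

Otherwise (1) gives $s_\tau>3\delta$, so $\tau-1\ge t_0$, and every node with $\tau_i=\tau$ has $\theta_i>\delta$. At time $\tau-1$, some node is open but no level is entirely open. Hence every level $u<n$ contains a node of reach 1. If $\mathcal G(\tau-1)$ were a gradient, with $D=f(U)$, these nodes would force $f(u)\ge f(u+1)+1$ for all $u<n$. An open node in level $u$ would give $f(u)\le f(u+2)+1$, a contradiction. Thus $T=\tau$, and (1) completes the proof. ∎

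*Corollary 4.1:* Suppose that all levels have size $m$ and that $\ln N=o(m)$. For every initial graph, whp $\mathcal G(t)$ is a gradient at all times with
$$s_t\ge\ln\Big(2+\frac1{m-1}\Big)+\delta=\ln2+o(1),$$
whether or not $\sum_tp_t$ diverges. For a random start with $n\to\infty$ and $\sum_tp_t=\infty$, we have $s_T\to\ln2$ in probability.

*Proof:* We always have $w_i/v_i\le(2m-1)/(m-1)$. The upper bound above uses only the draws up to the first time with $s_t\ge s^*+\delta$, which gives the first claim. For the second, a fixed node of $\Lambda_1$ has $b_i=0$ and $\mathbb Ea_i\le2m/n$, so $s^*\to\ln2$ in probability. ∎

### B. Networks with Few Levels

We next look at the period before $T$ when the number of levels is fixed. In this subsection, "at $s$" means at the first time with $s_t\ge s$.

*Theorem 4.2:* Consider a random start.

(a) If $n$ is fixed and all levels have size $m\to\infty$, then whp $\Gamma\ge n-1$.

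(b) Let $0<x_1<y_1<\dots<x_l<y_l$. There is a sequence of networks with $3l+1$ levels such that the following holds whp at each fixed $s>0$, with finitely many exceptional values of $s$. If $s\notin\bigcup_j(x_j,y_j)$, the graph is a gradient. If $s\in(x_j,y_j)$, every node of $\Lambda_{3j-1}$ is farther from the top than every node of $\Lambda_{3j-2}$.

*Proof:* (a) Fix $s>0$ and put $\bar q=1-(1-1/n)e^{-s}$. By concentration, whp every node knows a node in every higher level, and $S_i^g=(\phi(u,g)+o(1))m$ for all $i\in\Lambda_u$ and $g\le n-u$, where
$$\phi(u,g)=g\bar q+\min(g-1,u-1)/n.$$
Exclude the finitely many $s$ at which some $\phi(u,g)$ equals 1. By Lemma 3.1, all nodes of $\Lambda_u$ link to $\Lambda_{u+g}$ if $\phi(u,g)<1$, and none does otherwise. Since $\bar q>1/n$, we have $\phi(u+1,g-1)<\phi(u,g)$. So for $u<n$, the highest level reached from $\Lambda_u$ exceeds $u$ and is nondecreasing in $u$. By induction each set $\{D\le d\}$ has the form $\{U\ge\ell\}$, and the graph is a gradient.

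For $u\le n-2$, the function $\phi(u,n-u)$ crosses 1 at a point $\zeta_u$, and the same inequality gives $0<\zeta_1<\dots<\zeta_{n-2}$. Whp all nodes of $\Lambda_u$ lose their last link to the top within any fixed neighborhood of $\zeta_u$. A node does so at a specified step with probability at most $1-1/n$, because it must draw a non-top node. By independence, whp they do not all do so at the same step. Hence $D$ is nonconstant on $\Lambda_u$ at some time near $\zeta_u$. These $n-2$ interruptions separate $n-1$ phases.

(b) Let $M\to\infty$. Give the top $M^{l+1}$ nodes, and give levels $3j-2$, $3j-1$, $3j$ the rounded sizes
$$(e^{y_j}-1)e^{x_j}M^j,\qquad(e^{x_j}-1)M^j,\qquad M^j.$$
Whp only a fraction $o(1)$ of each initial view lies outside the top, and at $s$ each node has drawn a fraction $1-e^{-s}+o(1)$ of each level. So no link from a level at most $3j$ ends above level $3j+1$. For a level $u$ of the $j$th triple and $u+g\le3j+1$,
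$$S_i^g=(1-e^{-s}+o(1))(m_u+\dots+m_{u+g-1}),\qquad i\in\Lambda_u.$$
Let $z_j=\lim\ln(1+m_{3j-2}/m_{3j-1})$, which exceeds $y_j$. By downward induction on $j$, $D$ has a constant value $d$ on $\Lambda_{3j+1}$, and Lemma 3.1 gives the following values on levels $3j-2,3j-1,3j$.

| Range of $s$ | Reaches | $D-d$ |
|---|---|---|
| $(0,x_j)$ | $3,2,1$ | $1,1,1$ |
| $(x_j,y_j)$ | $3,1,1$ | $1,2,1$ |
| $(y_j,z_j)$ | $2,1,1$ | $2,2,1$ |
| $(z_j,\infty)$ | $1,1,1$ | $3,2,1$ |

Only the second row violates monotonicity. ∎

## V. COUNTING THE GRADIENT PHASES

With many levels, random fluctuations in the reach limit the number of phases. We now determine that number.

**Assumption 1:** All levels have size $m$, the start is random, $m\to\infty$, $n\ge m$ and $\ln n=o(m)$.

This assumption holds throughout the section. Put
$$L=\ln(n\sqrt m),\qquad K=\sqrt{\frac m{8L}}.$$
Then $\frac34\ln N\le L\le\ln N$ and $L\ge\frac32\ln m$. Also $K\to\infty$ and $K=o(\sqrt m)$. All estimates below are for large $m$, and are uniform in the node, the time and the sequence $(p_t)$.

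Call the graph *$k$-layered* if $D(i)=\lceil(n-U(i))/k\rceil$ for all $i$. Such a graph is a gradient.

*Theorem 5.1:* Under Assumption 1, $\Gamma/K\to1$ in probability. Moreover, for fixed $\varepsilon\in(0,1/2)$, the following statements hold whp.

(i) For every $k\ge1$, $\mathcal G(t)$ is $k$-layered at all times with $kq_t\le1-1/K$ and $(k+1)q_t\ge1+1/K$.

(ii) For every integer $k$ with $2\le k\le K$, $\mathcal G(t)$ has an inversion at some time with $1<kq_t<1+1/(2K)$.

(iii) $\mathcal G(t)$ is not a gradient at any time with $q_t\le1/((1+\varepsilon)K)$.

We prove (i)–(iii) in separate lemmas and then deduce the count.

### A. Layered Phases

Consider a pair $(i,g)$ with $1\le g\le\min(3K,n-U(i))$. Call it *typical* at time $t$ if the statements $S_i^g<m$ and $gq_t\le1$ are both true or both false.

*Lemma 5.1:* (a) Fix $\lambda>0$. If $|gq_t-1|\ge\lambda/K$, the pair is atypical with probability at most $e^{-(4\lambda^2-o(1))L}+N^{-4}$. For $\lambda=1$, this is at most $N^{-3+o(1)}$.

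(b) If $q_t\le2/3$, the pair is typical with probability at least $1/5$.

*Proof:* Let $X$ count the nodes drawn by $i$ in levels $U(i),\dots,U(i)+g-1$. Let $A$ count its initial neighbors $j$ with $|U(j)-U(i)|<g$. These variables are independent, and
$$X-1\le S_i^g\le X+A,\qquad\mathbb EX=gmq_t,\qquad\mathbb EA\le2gm/n\le2g.\tag{2}$$

(a) Put $a=6\sqrt m+6\ln N=o(\sqrt{mL})$. The Chernoff bound gives $\mathbb P\{A\ge a\}\le2^{-a}\le N^{-4}$. Let $y=m|gq_t-1|\ge2\lambda\sqrt{2mL}$. If $A<a$, an atypical pair requires a one-sided deviation of $X$ by at least $y-a$. Since $\operatorname{Var}X\le m+y$, this has probability at most
$$\exp\big(-(y-a)^2/(2m+3y)\big)\le e^{-(4\lambda^2-o(1))L}.$$

(b) By (a), we may assume $|gq_t-1|<1/K$. Lemma 3.2 then gives $\operatorname{Var}X\ge m/4$. If $gq_t>1$, Berry–Esseen gives $\mathbb P\{X\ge m+1\}\ge1/2-o(1)$. If $gq_t\le1$, it gives $\mathbb P\{X<m-4g\}\ge1/2-o(1)$, because $g=o(\sqrt m)$. Also $\mathbb P\{A\le4g\}\ge1/2$. Now use (2). ∎

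Let $\mathcal E$ be the event that every node has drawn from every level by the first time with $q_t\ge1/(2K)$. It fails with probability at most $N^2e^{-\sqrt{2mL}}=o(1)$. On $\mathcal E$, from that time on,
$$R_i\ge g\iff S_i^g<m\qquad(1\le g\le n-U(i)).\tag{3}$$
In particular, the reach of a non-top node is then positive and nonincreasing in time.

Given $k$, define $r_i\in\{1,\dots,k\}$ by $r_i\equiv n-U(i)\pmod k$. The graph is $k$-layered exactly when a highest neighbor of each non-top node lies in the next layer, that is, when
$$r_i\le R_i<r_i+k\quad\text{for all } i\notin\Lambda_n.\tag{4}$$
Let $I_k$ be the set of times with $q_t\ge1/(2K)$ at which (4) holds. On $\mathcal E$, monotonicity of the reaches makes each $I_k$ an interval. Let $t_k$ be the first time with $q_t\ge1/(k+\frac12)$.

*Lemma 5.2:* Statement (i) holds whp. Also, $\mathbb P\{t_k\notin I_k\}=o(1)$ uniformly in $k\le(1-\varepsilon)K$.

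*Proof:* Work on $\mathcal E$. When $k\le K$ and $kq_t\le1<(k+1)q_t$, condition (4) follows from (3) if all pairs $(i,r_i)$ and $(i,r_i+k)$ are typical. The second pair is needed only when $U(i)+r_i+k\le n$.

For given $k$, the times in (i) form an interval, which is empty unless $k\le K/2$. At its two endpoints, all these pairs have $|gq_t-1|\ge1/K$. By Lemma 5.1(a), the total failure probability is at most $2KN\cdot N^{-3+o(1)}=o(1)$. Since $I_k$ is an interval, (i) follows.

If $k\le K/3$, then $t_k$ is covered by (i). Suppose that $K/3<k\le(1-\varepsilon)K$. At time $t_k$, the pairs with $g\notin\{k,k+1\}$ still have $|gq_t-1|\ge1/K$, so whp all of them are typical. The remaining pairs number at most $12N/K=12\sqrt{8L}\,e^L$, and they satisfy $|gq_t-1|\ge(1+\varepsilon)/(2K)$. Each is atypical with probability at most $e^{-(1+\varepsilon)L}$, so a union bound finishes the proof. ∎

### B. Inversions Between the Phases

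*Lemma 5.3:* Statement (ii) holds whp.

*Proof:* Fix $2\le k\le K$. We bound the failure probabilities so that they can be summed over $k$.

*Choice of time.* The law of $Z=Z_i^k(t)$ is the same for all nodes with $k\le U(i)\le n-k$. Let $\mu(t)$ be its mean. At the last time with $kq_t\le1$, Lemmas 3.1 and 5.1(b) give $\mu\ge1/5-e^{-mq_t}>1/8$. At the first time with $kq_t\ge1+0.45/K$, Lemma 5.1(a) gives
$$\mu\le m\big(e^{-(0.81-o(1))L}+N^{-4}\big)=o(1).$$
In one step $Z$ drops by at most one. It drops only on a draw from levels $U(i),\dots,U(i)+k-1$, which has probability at most $k/n=o(1)$. Hence there is a deterministic time $t$ with
$$1<kq_t<1+1/(2K),\qquad1/9\le\mu(t)\le1/8.$$
Fix this time. Since $(k+1)q_t-1>1/K$, no link has gap above $k$, except with probability $N^{-2+o(1)}$.

*Links of gap $k$.* Let $h(y)$ be the probability that such a node $i$ links into a given $y$-element subset of $\Lambda_{U(i)+k}$. By symmetry, given $Z$, its targets in that level form a uniform $Z$-element subset. Thus $h$ is nondecreasing and
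$$\mathbb E[1-e^{-yZ/m}]\le h(y)\le\mu y/m.$$
By Lemma 3.1 and (2), $Z\le(m+1-X)^+$, where $m<\mathbb EX<2m$. Bernstein's inequality gives $\mathbb E[Z;Z>m^{2/3}]=o(1)$. Using $1-e^{-x}\ge0.63x$ on $[0,1]$, we obtain
$$mh(y)\le y/8\ \text{ for all } y,\qquad mh(y)\ge y/15\ \text{ for } y\le m^{1/3}.\tag{5}$$

*The branching process.* Put $H=\lceil\ln m\rceil$, so that $(H+1)k=o(n)$. Let $F_0=\Lambda_n$. For $d<H$, let $F_{d+1}$ be the set of nodes in level $n-(d+1)k$ with a link into $F_d$. Different nodes have independent views. Given $F_0,\dots,F_d$, the size of $F_{d+1}$ is therefore binomial with parameters $m$ and $h(|F_d|)$. By (5), $\mathbb P\{F_H\ne\emptyset\}\le m8^{-H}\le1/m$.

Put $y_0=\lfloor\min(\frac k4\ln m,\,m^{1/3})\rfloor$. If $|F_d|\ge y_0$, then (5) gives $|F_{d+1}|\ge y_0/30$ except with probability $e^{-y_0/120}$. In that case $F_{d+2}$ is empty with probability at most $e^{-y_0/450}$. Let $J$ be the last index with $F_J\ne\emptyset$. Except with probability $1/m+2He^{-y_0/450}$,
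$$2\le J<H\quad\text{and}\quad|F_{J-1}|<y_0.$$

*The inversion.* Write $F=F_{J-1}$ and $\ell=n-(J-1)k$. When no gap exceeds $k$, the set $\{D\le J-1\}$ lies in levels $\ell$ and above, and meets $\Lambda_\ell$ exactly in $F$. Suppose that a node $i\in\Lambda_{\ell-k+1}$ has $S_i^k\ge m$ and knows no member of $F$. Its links end in levels at most $\ell$ and avoid $F$, so $D(i)\ge J+1$. A node of $F_J$ has lower utility and distance at most $J$, so the two form an inversion.

It remains to find such an $i$. Condition on $F_0,\dots,F_H$. Since $k\ge2$, the views of $\Lambda_{\ell-k+1}$ have not been examined. A node of this level avoids $F$ initially with probability $1-o(1)$. As $s_t\le1.5/k$, it never draws from $F$ with probability at least $e^{-1.1y_0s_t}\ge m^{-0.42}$.

Conditioning on the latter event amounts to repeating any draw that lands in $F$. Under this coupling, $S_i^k\ge X-y_0-1$, where $X$ is the unconditioned variable in (2). Since $\mathbb EX>m$, $\operatorname{Var}X\ge m/4$ and $y_0=o(\sqrt m)$, this lower bound is at least $m$ with probability at least $1/2-o(1)$. So each of the $m$ nodes qualifies independently with probability at least $m^{-1/2}$, and none does with probability at most $e^{-\sqrt m}$.

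Summing over $k$, the total failure probability is
$$O\Big(\frac Km+Ke^{-\sqrt m}+KHe^{-m^{1/3}/450}+H\sum_{k\ge2}m^{-k/1800}\Big)=o(1).\qquad∎$$

### C. Absence of Early Phases

*Lemma 5.4:* Statement (iii) holds whp.

*Proof:* Let $t^*$ be the last time in the range of (iii). It suffices to show that, at each fixed $t\le t^*$, the graph is a gradient with probability at most $N^{-3}$. Indeed, the last gradient time $t\le t^*$ either equals $t^*$ or is followed by a step in which some node makes a draw. Such a step has conditional probability at most $N^2p_{t+1}$. So (iii) fails with probability at most $(1+N^2s_{t^*})N^{-3}=o(1)$.

Fix $t\le t^*$ and write $q=q_t$. Then $q=o(1)$ and $s_t=(1+o(1))q$. Put $c=\Phi(-7)/4$, and fix $B\ge4$ with $e^{-B}\le c$. Note that $e^{-\Omega(m)}$ is smaller than every fixed power of $1/N$.

*Case 1: $q\le B/m$.* In a gradient, every node of $\Lambda_{n-1}$ links to the top. Such a node has no initial top neighbor with probability at least $(1-\frac1{n-1})^m\ge1/4$. Independently, it has drawn no top node with probability $\prod(1-mp_{t'})\ge e^{-3B}$. So a gradient has probability $e^{-\Omega(m)}$.

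For the other two cases, we find a gap $g$ on which the nodes disagree. Let $q>B/m$ and $\kappa=m/(N-1)$. For a node with $g\le U(i)\le n-g$,
$$\mathbb ES_i^g=\psi(g):=(g-1)m\kappa+(gm-1)(q+\kappa-q\kappa).$$
The function $\psi$ is affine, with slope in $[mq,mq+3]$ and $\psi(1)<m$. Choose an integer $g\ge1$ with $|\psi(g)-m|\le mq/2+2$. From
$$gmq-1\le\psi(g)\le g(mq+3)\tag{6}$$
we get $1/3\le gq\le1+o(1)$. In particular, $g\to\infty$ and $g\le n/3$.

Among the initial neighbors counted by $S_i^g$, let $A_-$ have negative gap and $A_+$ nonnegative gap. These counts are hypergeometric, each with variance at most $m/4$. Given the initial view, $S_i^g$ is a constant plus a Bernoulli sum, with mean $A_-+(1-q)A_++q(gm-1)$. By Chebyshev's inequality, this conditional mean is within $2\sqrt m$ of $\psi(g)$ with probability at least $3/4$. By Lemma 3.2, the conditional variance satisfies
$$m/5\le(1-o(1))\,gmq\,(1-g/n)\le\sigma^2\le gmq.\tag{7}$$
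Lemmas 3.1 and 3.2 also give
$$\mathbb P\{R_i<g\}\ge\mathbb P\{S_i^g\ge m\},\qquad\mathbb P\{R_i\ge g\}\ge\mathbb P\{S_i^g<m\}-e^{-mq}.\tag{8}$$
Call a level *unanimous* if either all or none of its nodes have $R_i\ge g$. If both outcomes have probability at least $\beta$, the level is unanimous with probability at most $(1-\beta)^{m-1}$.

*Case 2: $B/m<q\le m^{-1/2}$.* With probability at least $3/4$, the conditional mean is within $3\sqrt m<7\sigma$ of $m$. By Berry–Esseen, both $S_i^g<m$ and $S_i^g\ge m$ have probability at least $2c$. By (8), we may take $\beta=c$. In a gradient, level $n-g$ is unanimous, since there $R_i\ge g$ means $D(i)=1$. This has probability $e^{-\Omega(m)}$.

*Case 3: $q>m^{-1/2}$.* Now $g\le2\sqrt m$, so (6) and (7) give $gq=1+o(1)$ and $\sigma^2=(1+o(1))m$. Put $z=q\sqrt m/2+\ln\ln m$. With probability at least $3/4$, the conditional mean is within $z\sqrt m$ of $m$. Moreover,
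$$z\to\infty,\qquad z^2=o(mq),\qquad z^2/2\le(1+o(1))L/(1+\varepsilon)^2.$$
By Kolmogorov's bound and (8), both outcomes have probability at least $e^{-(1+o(1))z^2/2}$. We may therefore take $\beta=e^{-L/(1+\varepsilon)}$.

A single level no longer suffices, so we test one level for each breadth-first layer. Let $\tilde D$ be the distance to the top along links of nonnegative gap. Its values on levels $\ell$ and above depend only on the views in those levels. In a gradient, utility increases along shortest paths, so $\tilde D=D$.

Call $\ell\ge2$ a *cut* if $\max_{\Lambda_\ell}\tilde D<\min_{\Lambda_{\ell-1}}\tilde D$. In a gradient with a cut $\ell>2g$, we have $\{U\ge\ell\}=\{D\le d\}$ for some $d$. A node of level $\ell-g$ then has $D=d+1$ exactly when $R_i\ge g$, so this level is unanimous.

There are many cuts. Each node has $R_i<2g$ with probability at least $1/2$. This is automatic if $U(i)+2g>n$. Otherwise it follows from Lemma 3.1 and Chebyshev's inequality, since $i$ has drawn $(2+o(1))m$ nodes on average from levels $U(i),\dots,U(i)+2g-1$. Except with probability $n2^{-m}$, every level therefore contains a node of reach below $2g$. In a gradient with this property, $n$ is a cut, and each cut $\ell>2g$ is followed by another in $(\ell-2g,\ell)$. So at least $n/(2g)-1\ge n/(5\sqrt m)$ cuts exceed $2g$.

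Reveal the views level by level from the top. Since $g\ge2$, whether $\ell$ is a cut is decided before level $\ell-g$ is revealed. Each required unanimity thus has conditional probability at most $(1-\beta)^{m-1}$. A gradient has probability at most
$$n2^{-m}+\exp\Big(-\frac{\beta(m-1)n}{5\sqrt m}\Big)\le n2^{-m}+\exp\Big(-\tfrac16e^{\varepsilon L/(1+\varepsilon)}\Big)\le N^{-3}.\qquad∎$$

### D. The Number of Phases

*Proof:* (Theorem 5.1) Statements (i)–(iii) follow from Lemmas 5.2–5.4. It remains to estimate $\Gamma$.

By Lemma 5.2 and Markov's inequality, whp $\mathcal G(t_k)$ is a gradient for all but $o(K)$ of the integers $k\le(1-\varepsilon)K$. For $2\le k\le K$,
$$kq_{t_k}<1,\qquad kq_{t_{k-1}}\ge1+1/(2K).$$
So (ii) places an inversion strictly between $t_k$ and $t_{k-1}$. Hence whp $\Gamma\ge(1-\varepsilon-o(1))K$.

For the upper bound, work on $\mathcal E$. For each $k\le(1+\varepsilon)K$, consider the interval of times with
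$$kq_t\le1<(k+1)q_t,\qquad\frac1{(1+\varepsilon)K}<q_t\le\frac23.$$
Apply Lemma 5.1(b) and (3) at its endpoints. Except with total probability $4Kn(4/5)^m=o(1)$, every level $u<n$ has a node of reach at most $k$ at the first time, and a node of reach at least $\min(k,n-u)$ at the last. By monotonicity, both statements hold throughout the interval.

Suppose that the graph is a gradient at such a time, and that $\{D\le d\}=\{U\ge\ell\}$. The set $\{D\le d+1\}$ is a union of levels. It meets every level from $\ell-k$ upward, and misses a node of every lower level. Hence it equals $\{U\ge\ell-k\}$. By induction on $d$, the graph is $k$-layered.

Finally, (i) shows that the graph is 1-layered at the first time with $q_t>2/3$, and by (3) it stays so. Together with (iii), this shows that whp every gradient time lies in some $I_k$ with $k\le(1+\varepsilon)K$. Each $I_k$ is an interval of gradient times, so $\Gamma\le(1+\varepsilon)K$. Since $\varepsilon$ is arbitrary, $\Gamma/K\to1$ in probability. ∎

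## VI. CONCLUSIONS

We studied when the Gradient overlay has the distance property that defines it. For equal levels of size $m\gg\ln N$, a sampling budget of $\ln2+o(1)$ makes the property permanent whp from any initial graph. Before that point, more gossip can destroy a gradient that has already formed. Under Assumption 1 this happens $(1+o(1))\sqrt{m/(8\ln(n\sqrt m))}$ times, and with suitable unequal levels the failures can fill prescribed intervals. Observing a gradient is therefore not a valid test that the distances have settled.

The results are asymptotic, and their estimates are not informative for networks as small as those simulated in [3]. The number of phases when $n\to\infty$ with $n<m$ remains open, as does the effect of churn on the phases.
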